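# Recovering Positive Tensors from Symmetric Rank-One Measurements Without a Rank Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor of even order $\ell$ is *positive* if it is a sum of $\ell$-th powers of vectors in $\mathbb R^d$. We ask how many random symmetric rank-one measurements single out a sum of $r$ powers among positive tensors of arbitrary rank. For $\ell\ge4$, fixed $r$ and every isotropic log-concave distribution, the answer for one well-conditioned tensor has order $d^{\ell(r+2)/(2(r+\ell))}$. Recovering all sums of $r$ powers at once costs a further factor $(\log d)^{\ell/(r+\ell)}$, and this factor is necessary. For Gaussian measurements we determine both thresholds up to polynomially large rank, where an additional factor $\sqrt{1+r/\log d}$ appears. Minimizing the nuclear norm does not lower the fixed-rank thresholds, and without positivity no norm succeeds below order $d^{\ell/2}$. *Maximizing* the nuclear norm over positive tensors is also a convex program. It needs only $O(d)$ measurements at fixed rank, and $\widetilde O(rd)$ Gaussian measurements for a well-conditioned tensor of any rank $r\le d$.

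*Keywords:* Symmetric tensors, sums of even powers, convex recovery, memorization, log-concave distributions.

## 1 Introduction

Consider an unknown symmetric tensor $T^*$ of order $\ell$ on $\mathbb R^d$, observed through
$$Y_i=\langle T^*,X_i^{\otimes \ell}\rangle,\qquad i=1,\dots,N,$$
where the $X_i$ are i.i.d. random vectors. Kızıldağ [Kız25] compared two ways of recovering $T^*$ when its symmetric rank is at most $r$. Rank minimization, which is not convex, succeeds with $O(rd)$ samples. Empirical risk minimization (ERM) over all symmetric tensors is convex but needs $\binom{d+\ell-1}{\ell}$ samples.

For matrices there is a third option. If $T^*$ is positive semidefinite, then ERM over the positive semidefinite cone succeeds with $O(rd)$ samples, with no rank constraint or penalty. We ask: *what does it cost to replace the rank constraint by positivity at higher order, and can a convex objective remove that cost?*

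**Positive Tensors.** Throughout, $\ell\ge4$ is a fixed even integer and $d\to\infty$. Let $\mathcal C_r$ be the set of sums of at most $r$ tensors $w^{\otimes\ell}$, and let $\mathcal C=\bigcup_r\mathcal C_r$, a convex cone. We identify $T$ with the form $T(x)=\langle T,x^{\otimes\ell}\rangle$. For $T^*\in\mathcal C$, the empirical risk minimizers over $\mathcal C$ are
$$\mathcal F(T^*)=\{T\in\mathcal C:\ T(X_i)=T^*(X_i)\text{ for all }i\}.$$
We say that $T^*$ is *identified* if $\mathcal F(T^*)=\{T^*\}$.

We call $T^*=\sum_{j\le r}\lambda_jv_j^{\otimes\ell}$ *$\kappa$-regular* if all $\lambda_j>0$ and the $r$ singular values of $[v_1,\dots,v_r]$ lie in $[1/\kappa,\kappa]$. The sizes of the $\lambda_j$ are unrestricted.

**Distributional Assumption.** The law $\mu$ of $X_i$ is log-concave and isotropic, meaning that it has mean zero and identity covariance. Unlike [Kız25], we require centering and do not require independent coordinates.

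### 1.1 Connections to Wide Polynomial Networks

The cone $\mathcal C$ is the class of networks $x\mapsto\sum_j a_j\langle W_j,x\rangle^\ell$ with $a_j\ge0$ and arbitrary width. So $T^*$ is identified exactly when every such student that fits the data computes the teacher's function.

The least value of $\sum_j|a_j||W_j|^\ell$ over all signed representations of $T$ is its nuclear norm $\|T\|_*$. On $\mathcal C$ it agrees with the linear functional
$$\operatorname{tr}T=\langle T,I^{\otimes\ell/2}\rangle,\qquad\text{for which }\operatorname{tr}w^{\otimes\ell}=|w|^\ell .$$
Minimizing and maximizing the nuclear norm over $\mathcal F(T^*)$ are therefore both convex programs.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a standard Gaussian vector $G$ we have $\mathbb E\,T(G)=m_\ell\operatorname{tr}T$, where $m_\ell=(\ell-1)!!$. "W.h.p." means with probability tending to one. Constants $c,C>0$ may change between lines. They depend only on $\ell$, and on $r$ or $\kappa$ when these are declared fixed. We ignore the rounding of sample sizes.

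## 2 Main Results

Define
$$N_{\rm w}=d^{\frac{\ell(r+2)}{2(r+\ell)}},\qquad N_{\rm s}=N_{\rm w}\,(\log d)^{\frac{\ell}{r+\ell}} .$$

**Theorem 2.1.** *Fix $r,\kappa\ge1$, and let $\mu$ be isotropic and log-concave.*

*(a) (Weak recovery.) Let $T^*\in\mathcal C_r$. If $N\ge CN_{\rm w}$, then $T^*$ is identified w.h.p. If $T^*$ is $\kappa$-regular with $r$ components and $N\le cN_{\rm w}$, then w.h.p. it is not identified.*

*(b) (Strong recovery.) If $N\ge CN_{\rm s}$, then w.h.p. all $T^*\in\mathcal C_r$ are identified. If $N\le cN_{\rm s}$, then w.h.p. there are orthonormal $v_1,\dots,v_r$ for which $T^*=\sum_jv_j^{\otimes\ell}$ is not identified.*

Sections 5 and 6 contain the proof. For $\ell=4$ and $r=1,2,3,4$, the weak thresholds are
$$d^{6/5},\qquad d^{4/3},\qquad d^{10/7},\qquad d^{3/2}.$$
Thus the rank enters the exponent of $d$, which increases to $\ell/2$.

In both negative statements, the proof finds a tensor in $\mathcal F(T^*)$ of smaller trace than $T^*$. Adding nuclear norm minimization to the positivity constraint therefore leaves the order of both thresholds unchanged. When the $\lambda_j$ are equal, this tensor has trace $o(\operatorname{tr}T^*)$, so asymptotically it predicts no better than the zero function.

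### 2.1 Growing Rank

**Theorem 2.2.** *Let $\mu$ be standard Gaussian and $1\le r\le d^{1/(4\ell)}$. Then Theorem 2.1 holds for $\kappa=1$, with constants depending only on $\ell$, once $N_{\rm w}$ and $N_{\rm s}$ are multiplied by $\sqrt{1+r/\log d}$. In particular, the sample complexity of strong recovery is*
$$\Theta\left(\sqrt{1+\frac r{\log d}}\ \Big(d^{1+r/2}\log d\Big)^{\frac{\ell}{r+\ell}}\right).$$

The proof is completed in Section 7. For $r\ge\log d$, both thresholds have order $d^{\ell/2}\sqrt{r/\log d}$.

### 2.2 Comparison of Norm Maximization and Norm Minimization

All these thresholds exceed the parameter count $rd$ by a power of $d$. The following program removes that loss:
$$\max_{T\in\mathcal C}\ \|T\|_*\quad\text{subject to}\quad T(X_i)=Y_i,\quad i=1,\dots,N.\tag{1}$$

**Theorem 2.3.** *W.h.p., $T^*$ is the unique solution of (1) in each of the following settings.*

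*(a) Simultaneously for all $T^*\in\mathcal C_r$, if $r$ is fixed, $\mu$ is isotropic and log-concave, and $N\ge Cd$.*

*(b) Simultaneously for all $T^*\in\mathcal C_r$, if $r<d$, $\mu$ is standard Gaussian, and $N\ge Cr^{\ell+2}d$.*

*(c) For a given $\kappa$-regular $T^*$ with $r\le d$ components, if $\kappa$ is fixed, $\mu$ is standard Gaussian, and $N\ge rd(\log d)^{8\ell+5}$.*

The three parts are proved in Sections 5, 7 and 8. Program (1) uses neither the value of $r$ nor an initial estimate. The usual approach, minimizing a norm over all symmetric tensors that fit the data, needs far more samples.

**Theorem 2.4.** *Let $N\le cd^{\ell/2}$. For every symmetric $T^*\ne0$, w.h.p. some symmetric tensor of smaller nuclear norm fits the data. For any other norm chosen independently of the data, there is a unit vector $v$ such that the same conclusion holds for that norm and $T^*=v^{\otimes\ell}$.*

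### 2.3 Comparison with Prior Work

For $\ell=2$, recovery from positivity alone was established for phase retrieval in [CL14, DH14] and for rank $r$ in [KKRT16]. Quadratic networks are studied in [SVZ20]. Huang and Li [HL26] recently showed that both positivity and nuclear norm minimization succeed with $O(rd)$ samples under weak moment assumptions. Theorems 2.1 and 2.4 show that for $\ell\ge4$ these two methods differ by a power of $d$.

For tensors, the square flattening of [MHWG14] gives a convex program that uses $O(rd^{\ell/2})$ measurement tensors with independent Gaussian entries. Chen and Meka [CM20] learn nondegenerate polynomials of a fixed number of linear forms from nearly linearly many Gaussian samples, using a nonconvex algorithm. Positive output weights also underlie recent polynomial-time learners for ReLU networks [DDWZ26, Zhe26]. These works do not determine when a positive interpolant is unique. We know of no published work giving the thresholds above for any $\ell\ge4$.

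Maximization has been used for recovery before. PhaseMax [BR17, GS18] maximizes correlation with an anchor vector, and maximum variance unfolding [WS06] maximizes a trace to encourage low rank.

**Future Directions.** Like those of [Kız25], our guarantees concern sample size only. Optimization over $\mathcal C$ is hard in general, and we do not prove upper bounds for its semidefinite relaxations. We also leave open the leading constants, noisy labels, and Theorem 2.2 at larger ranks.

## 3 The Road to the Main Theorems

The exponent comes from a balance between two effects. The neuron $w_i=X_i/|X_i|^2$ outputs $1$ at $X_i$ and about $d^{-\ell/2}$ at every other sample. Memorizing the data with such neurons, as in [BLN21], therefore adds about $Nd^{-\ell/2}$ to each output. Positive weights cannot cancel this excess, so smaller labels obstruct memorization. However, we can protect a constant multiple of $d$ samples by making the other neurons orthogonal to them. A rank-$r$ label is below $\delta^\ell$ with probability about $\delta^r$, which suggests
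$$\delta^\ell\asymp Nd^{-\ell/2},\qquad N\delta^r\asymp d.\tag{2}$$
The solution is $N\asymp N_{\rm w}$.

A teacher chosen after the inputs can avoid small labels altogether until $N\delta^r\asymp d\log d$, and this gives $N_{\rm s}$. We prove it by adapting the planting argument of [ACO08, MNSZ22].

For the upper bounds, we show that the samples with small labels force any positive interpolant to lie close to the teacher's subspace. The remaining samples then show that the error is at most a small multiple of itself. Small labels are also the basis of null initialization in phase retrieval [CFL18]. Our one-sided estimates follow the small-ball method [Men15], and Theorem 2.3(c) uses the golfing scheme of Gross [Gro11] with nonnegative weights.

Adding samples only shrinks the feasible sets. It therefore suffices to prove each statement with $N$ equal to the stated bound.

## 4 Background on Log-Concave Measures and Uniform Convergence

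Marginals of an isotropic log-concave measure are isotropic and log-concave. We use the following known results.

**Fact 4.1** ([LV07, Theorem 5.14], [KS16, Theorem 2]). An isotropic log-concave density $f$ on $\mathbb R^k$ satisfies $c_k\mathbf 1\{|y|\le c_k\}\le f(y)\le C_ke^{-c_k|y|}$.

**Fact 4.2** ([CW01]). Let $\nu$ be log-concave and let $f\ne0$ be a polynomial of degree at most $k$. With constants depending only on $k$, we have $\|f\|_{L^q(\nu)}\le Cq^k\|f\|_{L^1(\nu)}$ for $q\ge1$, and
$$\nu(|f|>t\|f\|_{L^1(\nu)})\le Ce^{-ct^{1/k}},\qquad \nu(|f|\le t\|f\|_{L^1(\nu)})\le Ct^{1/k}.$$

**Fact 4.3.** Let $N$ be at most polynomial in $d$.

(a) [GM11] For an orthogonal projection $Q$ of rank at least $d/2$, we have $d/4\le|QX|^2\le2d$ with probability at least $1-Ce^{-c\sqrt d}$.

(b) [ALPT10, Section 4] W.h.p., $\frac1N\sum_i\langle w,X_i\rangle^\ell\le C\Lambda|w|^\ell$ for all $w$, where $\Lambda:=1+d^{\ell/2}/N$.

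(c) [ACS25, Theorem 2.1] For Gaussian inputs, w.h.p. the multilinear operator norm of $\frac1N\sum_iX_i^{\otimes\ell}-\mathbb EX^{\otimes\ell}$ is at most $C(\sqrt{d/N}+d^{\ell/2}/N)$.

**Fact 4.4** ([GJ95], [BBL05, Sections 3 and 5]). Consider a family of sets defined by a bounded number of inequalities, each polynomial of bounded degree in at most $k$ real parameters. Its VC dimension is $O(k)$. If $\hat\nu$ is the empirical measure of $n\ge k$ samples from $\nu$, then with probability at least $1-Ce^{-k}$ all sets $A$ in the family satisfy
$$|\hat\nu(A)-\nu(A)|\le C\min\Big\{\sqrt{k/n},\ \sqrt{\nu(A)\eta}+\eta\Big\},\qquad \eta=\frac kn\log\Big(2+\frac nk\Big).$$

We also use an elementary *fourth moment bound*: a sum of at most $N$ independent variables with bounded fourth moments is at most $CN$, except with probability $O(N^{-2})$.

## 5 Recovery at Fixed Rank

Sections 5.1 and 5.2 apply to every $r<d$, with constants depending only on $\ell$.

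### 5.1 A Decomposition of the Error

Let $U$ be an $r$-dimensional subspace containing the components of $T^*$, and let $T=\sum_ww^{\otimes\ell}\in\mathcal F(T^*)$. Write $x=z+g$ and $w=a+b$, with $z,a\in U$ and $g,b\in U^\perp$. Define
$$\Phi(s,t)=(s+t)^\ell-s^\ell-\ell s^{\ell-1}t=\ell(\ell-1)t^2\int_0^1(1-u)(s+ut)^{\ell-2}\,du .$$
The integral is a positive definite form in $(s,t)$, so
$$\Phi(s,t)\asymp s^{\ell-2}t^2+t^\ell.\tag{3}$$

Put $R_w(x)=\Phi(\langle a,x\rangle,\langle b,x\rangle)$, $R=\sum_wR_w$ and $B_j=\sum_w|a|^{\ell-j}|b|^j$. Then $T-T^*=R-P$, where
$$P(x)=D(z)+\langle H(z),g\rangle,\qquad D=T^*-\sum_wa^{\otimes\ell},\qquad H(z)=-\ell\sum_w\langle a,z\rangle^{\ell-1}b .$$
Whatever the rank of $T$, the form $P$ belongs to the space $\mathcal V_U$ of degree-$\ell$ forms that have degree at most one in $g$. Since $T$ fits the data,
$$P(X_i)=R(X_i)\ge0\quad\text{for all }i.\tag{4}$$

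### 5.2 Probability Estimates

For $0<\delta\le\infty$, let $S_\delta=\{x:|z|\le\delta\}$. The measure $\mu_\delta=\mu(\cdot\mid S_\delta)$ is log-concave. Let $\hat\mu_\delta$ be the empirical measure of the samples in $S_\delta$. Write $\mathbb E_\delta$ and $\hat{\mathbb E}_\delta$ for the corresponding expectations.

**Definition 5.1.** The pair $(U,\delta)$ is *$\epsilon$-good* if $S_\delta$ contains at least $N\mu(S_\delta)/2$ samples and
$$|\hat\mu_\delta(f>t)-\mu_\delta(f>t)|\le\epsilon$$
for all $t\in\mathbb R$ and all $f\in\mathcal V_U\cup\{R_w:w\in\mathbb R^d\}$.

**Lemma 5.2.** *Let $k=r^{\ell-1}d$, $p=\inf_U\mu(S_\delta)$ and $\epsilon\le1/2$. If $Np\ge C\epsilon^{-2}k$, then a given pair $(U,\delta)$ is $\epsilon$-good w.h.p. If $Np\ge C\epsilon^{-2}k\log(2+N/k)$, then w.h.p. $(U,\delta)$ is $\epsilon$-good for all $U$.*

*Proof.* Describe $U$ by an orthonormal basis. An element of $\mathcal V_U$ is a sum of at most $r^{\ell-1}$ monomials in these coordinates, each multiplied by a linear form in $x$. So the sets $S_\delta\cap\{f>t\}$, which include $S_\delta$ itself, have $O(k)$ parameters even when $U$ varies.

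For a given $U$, the Chernoff bound controls the number of samples in $S_\delta$. Conditionally on their indices, these samples are i.i.d. from $\mu_\delta$, and the first bound in Fact 4.4 applies.

For all $U$ at once, the second bound in Fact 4.4 gives an error of at most $\epsilon\mu(S_\delta)/4$ for each of these sets. Taking ratios proves the claim. ∎

**Lemma 5.3.** *If $(U,\delta)$ is $\epsilon$-good and $\epsilon\le c$, then*
$$\|P\|_{L^2(\mu_\delta)}\le C\,\mathbb E_\delta P,\qquad \mathbb E_\delta R\le(1+C\sqrt\epsilon)\,\mathbb E_\delta P,\qquad \mathbb E_\delta P\le(1+C\sqrt\epsilon)\,\hat{\mathbb E}_\delta R .$$

*Proof.* Write $\|f\|$ for the $L^2(\mu_\delta)$ norm. Put $L_f=\|f\|/\sqrt\epsilon$ and $\bar f=\min(f_+,L_f)$. Integrating the inequality in Definition 5.1 over $0<t<L_f$, and using $\mathbb E_\delta(f_+-\bar f)\le\sqrt\epsilon\|f\|$, gives
$$|\hat{\mathbb E}_\delta\bar f-\mathbb E_\delta f_+|\le2\sqrt\epsilon\,\|f\|.\tag{5}$$

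By (4) and goodness, $\mu_\delta(P<0)\le\epsilon$, so $\mathbb E_\delta P_-\le\sqrt\epsilon\|P\|$. Fact 4.2 gives $\|P\|\le C(\mathbb E_\delta P+2\sqrt\epsilon\|P\|)$, which proves the first inequality. Now (5) yields $\hat{\mathbb E}_\delta\bar P=(1+O(\sqrt\epsilon))\mathbb E_\delta P$. Since $\bar P\le R$ on the samples, the third inequality follows.

By Chebyshev's inequality and goodness, $\hat\mu_\delta(P>L_P)\le2\epsilon$. Hence
$$\hat{\mathbb E}_\delta\bar P\ge\sum_w\hat{\mathbb E}_\delta\big[R_w\mathbf 1\{P\le L_P\}\big]\ge\sum_w\big(\hat{\mathbb E}_\delta\bar R_w-2\epsilon L_{R_w}\big)\ge\sum_w\big(\mathbb E_\delta R_w-4\sqrt\epsilon\|R_w\|\big).$$
As $R_w\ge0$, Fact 4.2 gives $\|R_w\|\le C\mathbb E_\delta R_w$. This proves the second inequality. ∎

### 5.3 Proof of the Upper Bounds in Theorem 2.1 and of Theorem 2.3(a)

Now fix $r$ and put $\tau=\operatorname{tr}D$. By Fact 4.1, $\mu(S_\delta)\asymp\delta^r$ for $\delta\le1$.

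**Lemma 5.4.** *There is $\epsilon_0=\epsilon_0(\ell,r)>0$ such that, if $\delta\le1$ and $(U,\delta)$ is $\epsilon_0$-good, then*
$$B_2\le C\delta^2\tau,\qquad B_\ell\le C\delta^\ell\tau,\qquad 0\le\delta^\ell\tau\le C\,\hat{\mathbb E}_\delta R .$$
*Moreover, $\tau=0$ implies $T=T^*$.*

*Proof.* Choose a subspace $U'\subset U^\perp$ of dimension $r^{\ell-1}$ containing the range of $H$, and let $y$ be the projection of $x$ onto $U'$. Under $\mu_\delta$, the vector $(z/\delta,y)$ has density $\delta^rf(\delta\zeta,y)\mathbf 1\{|\zeta|\le1\}/\mu(S_\delta)$, where $f$ is a marginal density of $\mu$. So it satisfies both bounds of Fact 4.1, with constants independent of $\delta$. The form $\tilde P(\zeta,y)=P(\delta\zeta+y)$ on $U\oplus U'$ therefore satisfies
$$\|\tilde P\|_F\asymp\|P\|_{L^2(\mu_\delta)}.$$
Also $\operatorname{tr}\tilde P=\delta^\ell\tau$, because the part linear in $y$ has Gaussian mean zero.

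We claim that $\|\tilde P\|_F\le C\operatorname{tr}\tilde P$. A nonzero form of nonpositive trace has nonpositive Gaussian mean, so it is negative on an open cone. The volume of the negative set within a fixed ball is lower semicontinuous in the form, and $\dim(U\oplus U')$ is fixed. By compactness and the lower density bound, there is $c_1>0$ such that $\operatorname{tr}\tilde P<c_1\|\tilde P\|_F$ implies $\mu_\delta(P<0)\ge c_1$. This contradicts (4) if $\epsilon_0<c_1$, proving the claim.

The lower density bound, now applied with $U'=\operatorname{span}(b)$, and (3) give $\mathbb E_\delta R_w\ge c(\delta^{\ell-2}|a|^{\ell-2}|b|^2+|b|^\ell)$. By Lemma 5.3,
$$\delta^{\ell-2}B_2+B_\ell\le C\,\mathbb E_\delta P\le C\|\tilde P\|_F\le C\delta^\ell\tau .$$
The same lemma gives $\delta^\ell\tau\le C\|\tilde P\|_F\le C\hat{\mathbb E}_\delta R$. If $\tau=0$, then $P=0$ and $B_\ell=0$, so $T=T^*$. ∎

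*Proof of the upper bounds in Theorem 2.1.* Take $N=C_1N_{\rm w}$ or $N=C_1N_{\rm s}$, and set $\delta^\ell=c_0Nd^{-\ell/2}$. Then $N\delta^r$ equals $c_0^{r/\ell}C_1^{1+r/\ell}$ times $d$ or $d\log d$, respectively. Given $c_0$, choose $C_1$ large. By Lemma 5.2, w.h.p. both $(U,\delta)$ and $(U,1)$ are $\epsilon_0$-good, for the given $U$ or for all $U$, respectively.

The set $S_1$ contains at least $cN$ samples, and $|\langle a,x\rangle|\le|a|$ on it. Thus (3), Fact 4.3(b) and Jensen's inequality give
$$\hat{\mathbb E}_1R\le C(\Lambda^{2/\ell}B_2+\Lambda B_\ell).\tag{6}$$
Apply Lemma 5.4 at radius $1$ and then at radius $\delta$ to obtain
$$\tau\le C\big((\Lambda\delta^\ell)^{2/\ell}+\Lambda\delta^\ell\big)\tau .$$
Here $C$ does not depend on $c_0$ or $C_1$, and $\Lambda\delta^\ell\le2c_0$ for large $d$. A small $c_0$ forces $\tau=0$, and so $T=T^*$. ∎

*Proof of Theorem 2.3(a).* Let $\delta$ be a small constant. With $N=Cd$, w.h.p. all pairs $(U,\delta)$ are $\epsilon_0$-good. Then
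$$\operatorname{tr}T-\operatorname{tr}T^*=\sum_w(|w|^\ell-|a|^\ell)-\tau\le C(B_2+B_\ell)-\tau\le(C\delta^2-1)\tau .$$
This is negative unless $T=T^*$. ∎

## 6 Sample Complexity Lower Bounds

We treat two settings together. In setting (LC), $\mu$ is log-concave and $r,\kappa$ are fixed. In setting (G), $\mu$ is Gaussian, $\kappa=1$, $r\le d^{1/(4\ell)}$, and constants depend only on $\ell$. By Fact 4.1 or the chi-square Chernoff bound, both settings satisfy
$$\mu(S_\delta)\le(C\delta/\sqrt r)^r\quad\text{for all }U,\delta.\tag{7}$$

### 6.1 Memorization

Suppose that vectors $w_i$ satisfy $\langle w_i,X_i\rangle=1$ and $|w_i|^2\le4/d$. Define $K_{ji}=\langle w_i,X_j\rangle^\ell$ for $i\ne j$, and $K_{jj}=0$. The tensor $\sum_i\beta_iw_i^{\otimes\ell}$ fits the data exactly when $(I+K)\beta=Y$.

If $Y\ge0$ and $KY\le Y/2$ entrywise, then $\beta=\sum_{n\ge0}K^{2n}(Y-KY)$ converges, solves this system, and satisfies $0\le\beta\le Y$. Therefore
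$$KY\le Y/2\quad\Longrightarrow\quad\text{some }T\in\mathcal F(T^*)\text{ has }\operatorname{tr}T\le Cd^{-\ell/2}\textstyle\sum_iY_i.\tag{8}$$

**Proposition 6.1.** *There is $C_0=C_0(\ell)$ with the following property. Let $T^*\in\mathcal C$ satisfy $\mathbb ET^*(X)=1$, let $d\le N\le d^{\ell/2}$, and put $t=C_0Nd^{-\ell/2}$. If $N\mu(T^*\le t)\le d/4$, then w.h.p. $\mathcal F(T^*)$ contains a tensor of trace at most $t$.*

*Proof.* Let $J=\{i:Y_i\le t\}$, so that $|J|\le d/2$ w.h.p. Let $Q$ project onto $\{X_j:j\in J\}^\perp$, and let $Q_i$ project onto $\{X_j:j\in J\setminus\{i\}\}^\perp$. The projection $Q_i$ depends only on the samples other than $X_i$. By Fact 4.3(a), w.h.p. $|Q_iX_i|^2\ge d/4$ and $|X_i|^2\le2d$ for all $i$.

Take $w_i=Q_iX_i/|Q_iX_i|^2$. The rows of $K$ indexed by $J$ then vanish. To bound a row $j\notin J$, condition on $J$ and $(X_i)_{i\in J}$. The remaining samples are i.i.d., with density at most $4/3$ relative to $\mu$.

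For $i\in J$, the vector $w_i$ is now fixed. By Fact 4.2, w.h.p. $|\langle w_i,X_j\rangle|\le d^{-1/2}\log^2d$ for all such pairs. Since $\ell\ge4$,
$$\sum_{i\in J}K_{ji}Y_i\le t\,d^{1-\ell/2}\log^{2\ell}d=o(t).$$

For $i\notin J\cup\{j\}$, we have $K_{ji}\le Cd^{-\ell/2}\langle X_i,u_j\rangle^\ell$, where $u_j=QX_j/|QX_j|$. Given $X_j$, the variables $Y_i\langle X_i,u_j\rangle^\ell$ are independent, and their fourth moments are bounded by Fact 4.2. The fourth moment bound and a union bound over $j$ give $\sum_{i\notin J}K_{ji}Y_i\le CNd^{-\ell/2}$.

For large $C_0$ we obtain $(KY)_j\le t/2\le Y_j/2$. Since $\sum_iY_i\le2N$ w.h.p., (8) completes the proof. ∎

*Proof that weak recovery fails at $N=cN_{\rm w}$, in both settings.* Let $T_0=\sum_jv_j^{\otimes\ell}$. If $T\in\mathcal F(T_0)$, then $T^*+(\min_j\lambda_j)(T-T_0)\in\mathcal F(T^*)$. So it suffices to treat $T_0$.

We have $T_0(x)\ge r^{1-\ell/2}(|z|/\kappa)^\ell$ and $\mathbb ET_0(X)\asymp\operatorname{tr}T_0\asymp r$. By (7), $\mu(T_0\le t\,\mathbb ET_0)\le(Ct)^{r/\ell}$. For $t=C_0Nd^{-\ell/2}$ and small $c$,
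$$N(Ct)^{r/\ell}=c^{1+r/\ell}(CC_0)^{r/\ell}d\le d/4 .$$
Proposition 6.1 gives an interpolant of trace at most $CNd^{-\ell/2}\operatorname{tr}T_0<\operatorname{tr}T_0$. ∎

**Remark 6.2.** In [Kız25], the Carbery–Wright exponent $1/\ell$ affects only the constant in the sample size. Here it affects the power of $d$. Inserting Fact 4.2 into Proposition 6.1 shows that every nonzero positive tensor, whatever its rank or conditioning, needs $\Omega(d^{3\ell/(2\ell+2)})$ samples. Rank-one tensors attain this bound.

### 6.2 Proof of Theorem 2.4

Here and in Section 6.3, take $w_i=X_i/|X_i|^2$. Conditioning on $X_j$ and using the fourth moment bound shows that w.h.p. $\sum_{i\ne j}\langle X_i,X_j\rangle^{2\ell}\le CNd^\ell$ for every $j$. Hence
$$\text{every row and column of }K\text{ has Euclidean norm at most }C\sqrt N\,d^{-\ell/2}.\tag{9}$$

For $N=cd^{\ell/2}$, the column sums of $K$ are at most $1/2$. So $\beta=(I+K)^{-1}Y$ satisfies $\|\beta\|_1\le2\|Y\|_1\le CN\|T^*\|_*$ w.h.p. The interpolant $T=\sum_i\beta_iw_i^{\otimes\ell}$ then has $\|T\|_*\le\frac12\|T^*\|_*$ if $c$ is small.

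For another norm $\|\cdot\|$, choose a unit vector $v$ maximizing $\|v^{\otimes\ell}\|$ and take $T^*=v^{\otimes\ell}$. The triangle inequality gives $\|T\|\le\|T\|_*\|T^*\|\le\frac12\|T^*\|$. ∎

### 6.3 The Logarithmic Cost of Strong Recovery

In setting (G) we may assume $r\le\log\log d$, since otherwise $N_{\rm s}\le e^\ell N_{\rm w}$. Let $\pi$ be the uniform measure on the unit sphere $\mathbb S$ of $\operatorname{span}(e_r,\dots,e_d)$. For $v\in\mathbb S$, define
$$A_v(\delta)=\{x:\ x_1^2+\dots+x_{r-1}^2\le\delta^2,\ |\langle v,x\rangle|\le\delta\}.$$

**Proposition 6.3.** *Let $d\le N\le d^\ell$, $\delta\le(\log d)^{-30}$ and $p=\sup_v\mu(A_v(\delta))$. If $Np\le\frac d8\log(1/\delta)$, then w.h.p. there is $v\in\mathbb S$ such that $A_v(\delta/2)$ contains no sample and $\sum_i\langle v,X_i\rangle^{2\ell}\le CN$.*

*Proof.* Write $A_v=A_v(\delta)$. We first find a direction for which $A_v$ contains few samples, and then perturb it.

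For $J\subset[N]$, let
$$G_J=\Big\{v\in\mathbb S:\ X_i\notin A_v\text{ for all }i\notin J,\ \ \sum_{i\notin J}\langle v,X_i\rangle^{2\ell}\le C_1N\Big\}.$$
This set depends only on the samples outside $J$. Draw $V\sim\pi$ independently and put $J^*=\{i:X_i\in A_V\}$. For large $C_1$, w.h.p. $V\in G_{J^*}$. For each fixed $J$, integrating first over $(X_i)_{i\in J}$ and then over $V$ gives
$$\mathbb P\big[J^*=J,\ V\in G_J,\ \pi(G_J)\le\delta^{d/4}\big]\le p^{|J|}\delta^{d/4}.$$
The sum over $J$ is at most $e^{Np}\delta^{d/4}\le\delta^{d/8}$. Thus $\pi(G_{J^*})>\delta^{d/4}$ w.h.p.

The set $\{v:1-\langle v,V\rangle^2\le\delta\}$ has measure at most $\delta^{(d-r)/2}<\delta^{d/4}$. We can therefore draw $V'$ uniformly from the part of $G_{J^*}$ outside this set. Write $V'=\langle V',V\rangle V+su$, where $u\in\mathbb S$ is orthogonal to $V$ and $s\ge\sqrt\delta$.

Given $V$, $J^*$, $(X_i)_{i\notin J^*}$ and $V'$, the samples indexed by $J^*$ are i.i.d. from $\mu(\cdot\mid A_V)$. Under that law, $\langle u,x\rangle$ has density at most $Ce^{-c|t|}$. This follows from Fact 4.1 in setting (LC) and from independence in setting (G). Moreover, $|\langle u,x\rangle|\le2\sqrt\delta$ on $A_V\cap A_{V'}$.

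Consequently the set $J'=\{i:X_i\in A_{V'}\}$, which is contained in $J^*$, has expected size at most $C\sqrt\delta Np$. Also, $\sum_{i\in J^*}\langle V',X_i\rangle^{2\ell}$ has expectation at most $CNp=o(N)$. By Markov's inequality, w.h.p.
$$|J'|\le\delta^{1/4}d,\qquad\sum_{i\le N}\langle V',X_i\rangle^{2\ell}\le CN .$$

Let $X_i'$ be the projection of $X_i$ onto $\operatorname{span}(e_r,\dots,e_d)$. W.h.p., $|X_i'|^2\ge d/4$ and $|\langle X_i',X_j'\rangle|\le\sqrt d\log^2d$ for all $i\ne j$. With independent uniform signs $\sigma_j$, set
$$h=3\delta\sum_{j\in J'}\sigma_j\frac{X_j'}{|X_j'|^2}.$$
Then $\mathbb E_\sigma|h|^2=o(1)$. In $\langle h,X_i\rangle$, the squared coefficients of the signs with $j\ne i$ sum to at most $C\delta^{2+1/4}\log^4d\le\delta^2/\log^3d$. Hoeffding's inequality and a union bound give a choice of signs with $|h|=o(1)$ and
$$\big|\langle h,X_i\rangle-3\delta\sigma_i\mathbf 1\{i\in J'\}\big|\le\delta/4\quad\text{for all }i.$$

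Consider a sample whose first $r-1$ coordinates have norm at most $\delta$. If $i\notin J'$, then $|\langle V'+h,X_i\rangle|\ge\delta-\delta/4$. If $i\in J'$, this quantity is at least $3\delta-\delta-\delta/4$. So $v=(V'+h)/|V'+h|$ has both required properties. ∎

*Proof that strong recovery fails at $N=cN_{\rm s}$, in both settings.* With $v$ from Proposition 6.3, take $T^*=\sum_{j<r}e_j^{\otimes\ell}+v^{\otimes\ell}$. W.h.p. its labels satisfy
$$Y_i\ge r\Big(\frac{\delta}{2\sqrt r}\Big)^\ell,\qquad|Y|\le Cr\sqrt N .$$
By (9) and Cauchy–Schwarz, $(KY)_j\le C_2rNd^{-\ell/2}$, where $C_2$ does not depend on $\delta$ or $c$. Choose $\delta$ so that $(\delta/(2\sqrt r))^\ell=2C_2Nd^{-\ell/2}$. Then (8) gives an interpolant of trace at most $CrNd^{-\ell/2}<\operatorname{tr}T^*$.

It remains to check the hypotheses of Proposition 6.3. For large $d$,
$$\delta\le C\sqrt r\,\Big(\frac{\log d}{d}\Big)^{1/(r+\ell)}\le d^{-1/(2(r+\ell))}\le(\log d)^{-30}.$$
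By (7), $Np\le c^{1+r/\ell}C^rd\log d$. For small $c$, this is at most $d\log d/(16(r+\ell))\le\frac d8\log(1/\delta)$. ∎

This completes the proof of Theorem 2.1.

## 7 Growing Rank: Proofs of Theorems 2.2 and 2.3(b)

Let $\mu$ be Gaussian, and use the notation of Section 5. Take $\delta^2=\theta r$ with $0<\theta<1$. The inequality $\int_0^xt^{a-1}e^{-t}dt\ge x^ae^{-x}/a$ and Stirling's formula give
$$p=\mu(S_\delta)\ge cr^{-1/2}(\theta e^{1-\theta})^{r/2}.\tag{10}$$
In particular $p\ge(c\theta)^{r/2}$. For $\theta=1-\gamma$ with $\gamma\le1/2$, we also have $p\ge cr^{-1/2}e^{-r\gamma^2/2}$.

Put $\omega_k=\mathbb E_\delta|z|^k/\mathbb E|z|^k$. Since $\mathbb E|z|^{k+2}=(r+k)\mathbb E|z|^k$, we have $\omega_{k+2}\le\theta\omega_k$. The variables $|z|$, $z/|z|$ and $g$ are independent, so
$$\mathbb E_\delta P=\omega_\ell\,\mathbb EP,\qquad\mathbb E_\delta R=\sum_j\omega_{\ell-j}c_jB_j,\qquad\mathbb ER=\sum_jc_jB_j .$$
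Here $j$ runs over $2,4,\dots,\ell$, and $c_j=\binom\ell j(j-1)!!\,(\ell-j-1)!!$. If $(U,\delta)$ is $\epsilon$-good, Lemma 5.3 gives
$$\theta^{-1}\mathbb ER\le\sum_j\theta^{-j/2}c_jB_j\le(1+C\sqrt\epsilon)\,\mathbb EP.\tag{11}$$
It also shows that $\mathbb EP\ge0$, with equality only if $T=T^*$.

### 7.1 Proof of Theorem 2.3(b)

Take $\theta=1-1/(2\sqrt r)$ and $\epsilon=c/r$. Then $p\ge c/\sqrt r$, so Lemma 5.2 applies to all $U$ when $N=Cr^{\ell+2}d$. By (11), $\mathbb ER<\mathbb EP$ unless $T=T^*$. Since $\mathbb ER-\mathbb EP=m_\ell(\operatorname{tr}T-\operatorname{tr}T^*)$, the claim follows. ∎

### 7.2 Upper Bounds in Theorem 2.2

Let $L=1$ for weak recovery and $L=\log d$ for strong recovery. Put $N_*=(d^{1+r/2}L)^{\ell/(r+\ell)}$ and $\epsilon=cr^{-\ell/2}$. By Lemma 5.2, the required goodness holds at each of the radii $\delta$, $\sqrt r$ and $\infty$, provided that
$$Np\ge Cr^{2\ell}dL.\tag{12}$$
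We choose a small constant $c_0$, then a large constant $C_1$, and distinguish two cases.

**Case 1: $C_1N_*\le d^{\ell/2}$.** Take $N=C_1N_*$ and $\theta=c_0(Nd^{-\ell/2})^{2/\ell}$. Then $Np\ge C_1^{1+r/\ell}(cc_0)^{r/2}dL$. For large $C_1$, this implies (12) uniformly in $r$.

At radius $\sqrt r$ we have $\mu(S_{\sqrt r})\ge1/2$, and (7) shows that the corresponding $\omega_\ell$ is at least $c$. The form $\langle a,x\rangle^\ell$ belongs to $\mathcal V_U$ and is at most $r^{\ell/2}|a|^\ell$ on $S_{\sqrt r}$. Goodness therefore gives $\hat{\mathbb E}_{\sqrt r}\langle a,x\rangle^\ell\le C|a|^\ell$. Using Lemma 5.3, Hölder's inequality with Fact 4.3(b), and (11), we obtain
$$\mathbb EP\le C\hat{\mathbb E}_{\sqrt r}R\le C(\Lambda^{2/\ell}B_2+\Lambda B_\ell)\le C(\theta\Lambda^{2/\ell}+\theta^{\ell/2}\Lambda)\,\mathbb EP\le Cc_0\,\mathbb EP .$$
For small $c_0$ this forces $\mathbb EP=0$.

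**Case 2: $C_1N_*>d^{\ell/2}$.** Since $N_*=d^{\ell/2}(d^{1-\ell/2}L)^{\ell/(r+\ell)}$, we have $r\ge c\log d$. Choose a constant $c'\le1/2$ for which $\gamma=c'\sqrt{\log d/r}\le1/2$. Take $\theta=1-\gamma$ and $N=C_2d^{\ell/2}/\gamma$, which is $O(\sqrt{r/\log d}\,N_*)$.

Now $p\ge cr^{-1/2}d^{-1/8}$, $N\ge d^2$ and $r^{2\ell}\le\sqrt d$, so (12) holds. Apply Fact 4.3(c) to each term in the expansion of $R_w$. With $\eta=\sqrt{d/N}+d^{\ell/2}/N$, this gives
$$\hat{\mathbb E}_\infty R\le\mathbb ER+C\eta(B_2+B_\ell)\le(1+C\eta)\,\mathbb ER .$$
Together with Lemma 5.3 and (11), it follows that
$$\mathbb EP\le(1+C\sqrt\epsilon+C\eta)(1-\gamma)\,\mathbb EP .$$
We have $\sqrt\epsilon\le1/r=o(\gamma)$ and $\eta=\gamma/C_2+o(\gamma)$. A large $C_2$ again forces $\mathbb EP=0$. ∎

### 7.3 Lower Bounds in Theorem 2.2

Section 6 covers $r\le C_1\log d$ for any constant $C_1$. Suppose that $r>C_1\log d$. Put $\gamma=\sqrt{\log d/r}$ and $N=\Gamma d^{\ell/2}$, where $\Gamma=c/\gamma\le d^{1/32}$. Since $N_{\rm w}\le N_{\rm s}\le d^{\ell/2}$, it suffices to show that $T^*=\sum_{j\le r}e_j^{\otimes\ell}$ is not identified. We fit the data using only neurons in $U^\perp$, treating their kernel matrix in the manner of [GMMM21].

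Let $n=d-r$, let $g_i$ be the projection of $X_i$ onto $U^\perp$, and define
$$u_i=\frac{g_i}{|g_i|},\qquad y_i=\frac{Y_i}{m_\ell r}\cdot\frac{n^{\ell/2}}{|g_i|^\ell}.$$
The $u_i$ are uniform on the sphere and independent of $y$. We seek $\beta\ge0$ with $\sum_i\beta_i\langle u_i,u_j\rangle^\ell=y_j$ for all $j$. Then $m_\ell rn^{-\ell/2}\sum_i\beta_iu_i^{\otimes\ell}$ is an element of $\mathcal F(T^*)$ other than $T^*$.

Each $Y_i$ is a sum of $r$ independent nonnegative variables with bounded second moments, so $\mathbb P[Y_i\le(1-t)m_\ell r]\le e^{-crt^2}$. Also, w.h.p. $|g_i|^2/n=1+O(\sqrt{\log d/d})$ for all $i$. Writing $\bar y$ for the average of the $y_i$, we conclude that w.h.p.
$$\bar y=1+o(\gamma),\qquad\min_iy_i\ge\bar y-C\gamma,\qquad|y|\le C\sqrt N .$$

Let $m=\mathbb E\langle u_1,u_2\rangle^\ell\asymp d^{-\ell/2}$. Write the matrix $(\langle u_i,u_j\rangle^\ell)$ as $M+E$, where $M=(1-m)I+m\mathbf 1\mathbf 1^\top$. The approximate solution
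$$\beta^0=M^{-1}y=\frac{y-\bar y\mathbf 1}{1-m}+\frac{\bar y\mathbf 1}{1-m+mN}$$
satisfies $\beta^0_i\ge\bar y/(1+C\Gamma)-C\gamma\ge\gamma$, if $C_1$ is large and $c$ is small. The same formula gives $|\beta^0|\le C\sqrt N$ and $\|M^{-1}\|_{\infty\to\infty}\le4$.

We next control $E$. By the Funk–Hecke formula, the nonzero eigenvalues of the kernel $\langle u,u'\rangle^\ell$ are $\chi_0=m$ and $\chi_{k+2}=\chi_k(\ell-k)/(\ell+k+n)$ for $k=0,2,\dots,\ell-2$. So the centered kernel has operator norm $O(d^{-\ell/2-1})$. Its squared Hilbert–Schmidt norm is $\mathbb EE_{12}^2=O(d^{-\ell})$, and $\mathbb EE_{12}^4=O(d^{-2\ell})$. Separating four-cycles with distinct indices from the others gives
$$\mathbb E\operatorname{Tr}(E^4)\le CN^4d^{-2\ell-2}+CN^3d^{-2\ell}=C\Gamma^4(d^{-2}+N^{-1})=o(1).$$
Hence $M+E\succeq I/2$ w.h.p. As in (9), all rows of $E$ have norm at most $C\Gamma/\sqrt N$.

Given $y$ and $u_j$, the entry $(E\beta^0)_j$ is a sum of independent centered variables. Therefore $\mathbb E[\|E\beta^0\|_4^4\mid y]\le CN|\beta^0|^4d^{-2\ell}\le C\Gamma^4/N$, and w.h.p.
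$$\|E\beta^0\|_\infty\le\Gamma N^{-1/4}\log d,\qquad|E\beta^0|\le\Gamma\log d .$$

Let $\beta=(M+E)^{-1}y$. From $(M+E)(\beta-\beta^0)=-E\beta^0$ we first get $|\beta-\beta^0|\le2\Gamma\log d$, and then
$$\|\beta-\beta^0\|_\infty\le4\Big(\|E\beta^0\|_\infty+\frac{C\Gamma}{\sqrt N}|\beta-\beta^0|\Big)\le d^{-1/3}<\gamma .$$
Thus $\beta\ge0$, which completes the proof of Theorem 2.2. ∎

## 8 Proof of Theorem 2.3(c)

### 8.1 Coordinates and a Crude Bound

Choose a matrix $A$ with $Ae_j=v_j$ for $j\le r$ and singular values in $[1/\kappa,\kappa]$. Write neurons as $w=Au$ and put $Z=A^\top X$. Suppose that $T=\sum_u(Au)^{\otimes\ell}\in\mathcal F(T^*)$ has $\operatorname{tr}T\ge\operatorname{tr}T^*$. Define
$$\Delta=\sum_uu^{\otimes\ell}-\sum_j\lambda_je_j^{\otimes\ell},\qquad\rho(u)=|u|^\ell-\sum_{j\le r}u_j^\ell,\qquad\mathcal R=\sum_u\rho(u).$$
For a form $f$ of degree $\ell$, we have $\langle\Delta,f\rangle=\sum_uf(u)-\sum_j\lambda_jf(e_j)$.

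If $j\le r$ maximizes $|u_j|$ and $b=u-u_je_j$, then $\sum_{k\le r}u_k^\ell\le u_j^2|u|^{\ell-2}$. Thus
$$|u|^{\ell-2}|b|^2\le\rho(u).\tag{13}$$

Expand each neuron around its own $u_je_j$, as in Section 5.1. This gives $\Delta=R-P$, where $\|R\|_F\le C\mathcal R$ and $P$ lies in the span of the $rd$ monomials $Z_j^{\ell-1}Z_k$ with $j\le r$. On the samples, $|P|=|R|\le Cd^{\ell/2}\mathcal R$.

By Facts 4.2 and 4.4, w.h.p. every $P$ in this span has $|P|\ge c\|P(Z)\|_{L^2}$ at some sample. Projecting onto Hermite polynomials of degree $\ell$ gives $\|P(Z)\|_{L^2}\ge c\|P\|_F$. Consequently
$$\|\Delta\|_F\le Cd^{\ell/2}\mathcal R.\tag{14}$$
It remains to prove that $\mathcal R=0$.

### 8.2 One Batch of Samples

For a form $f$, let $\Pi_jf=u_j^{\ell-1}\langle h_j(f),u\rangle$ be the sum of its monomials divisible by $u_j^{\ell-1}$. Put $\Pi=\sum_{j\le r}\Pi_j$. Since $\ell\ge4$, different $j$ involve different monomials, so $\|\Pi f\|_F\le\sqrt r\max_j|h_j(f)|$. Set
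$$n=rd(\log d)^{8\ell+3},\qquad\eta=(\log d)^{-2\ell},\qquad\epsilon=\sqrt{d/n}\,(\log d)^{2\ell+1}=o(\eta/\sqrt r).$$

**Lemma 8.1.** *Let $f$ be a fixed form of degree $\ell$ with $\|f\|_F\le\eta$. With probability $1-O(1/d)$, some linear combination of the forms $\langle Au,X_i\rangle^\ell$, $i\le n$, equals $m_\ell|Au|^\ell+f(u)+\xi(u)$, where*
$$\|\Pi\xi\|_F\le\sqrt r\,\epsilon,\qquad(\xi-\Pi\xi)(u)\ge-2\epsilon\rho(u)\quad\text{for all }u .$$

*Proof.* The Hermite tensor $H_\ell$ satisfies $\mathbb E[\langle S,H_\ell(X)\rangle\langle w,X\rangle^\ell]=\ell!\,S(w)$ and $\mathbb E\langle S,H_\ell(X)\rangle^2=\ell!\|S\|_F^2$ for symmetric $S$. So there is a polynomial $\psi$ of degree at most $\ell$ with $\mathbb E[\psi(X)\langle u,Z\rangle^\ell]=f(u)$ and $\|\psi\|_{L^2}\le C\eta$.

The event $\Omega=\{|\psi|\le1,\ \|Z\|_\infty\le\log d\}$ fails with probability at most $e^{-c\log^2d}$. Put $\varphi=(1+\psi)\mathbf 1_\Omega\in[0,2]$ and use the combination $\frac1n\sum_i\varphi(X_i)\langle Au,X_i\rangle^\ell$. Replacing $1+\psi$ by $\varphi$ changes its inner product with any polynomial $G$ by at most $e^{-c\log^2d}\|G\|_{L^2}$, which is negligible below.

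Up to this error, $h_j(\xi)$ is the centered average of $n$ copies of
$$\varphi(X)\big(\ell Z_j^{\ell-1}Z-(\ell-1)Z_j^\ell e_j\big).$$
These vectors have norm at most $C\sqrt d\log^\ell d$. The vector Hoeffding inequality gives $|h_j(\xi)|\le\epsilon$ for all $j$, proving the first bound.

For any $j\le r$ and $b=u-u_je_j$, the value $(\xi-\Pi_j\xi)(u)$ is likewise the centered average of $\varphi G$, where
$$G=\Phi(u_jZ_j,\langle b,Z\rangle)\ge0,\qquad\|G\|_{L^2}\le C|u|^{\ell-2}|b|^2 .$$
The sets $\{\varphi G>t\}$ have $d+1$ parameters. Integrate the first bound of Fact 4.4 over $0<t<\|G\|_{L^2}\log^{2\ell}d$. Beyond this level, the empirical tail is nonnegative and the population tail is negligible by Fact 4.2. Hence
$$(\xi-\Pi_j\xi)(u)\ge-\epsilon|u|^{\ell-2}|b|^2\quad\text{for all }j\text{ and }u.$$
Finally, $\sum_{k\ne j}|\Pi_k\xi(u)|\le\epsilon|u||b|^{\ell-1}\le\epsilon|u|^{\ell-2}|b|^2$. Choosing $j$ as in (13) proves the second bound. ∎

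### 8.3 The Certificate

Let $F(u)$ be the squared norm of the projection of $(Au)^{\otimes\ell/2}$ onto $\operatorname{span}\{v_j^{\otimes\ell/2}\}$. Then $\|F\|_F\le\kappa^\ell\sqrt r$. Since $\rho(u)$ is the squared distance from $u^{\otimes\ell/2}$ to $\operatorname{span}\{e_j^{\otimes\ell/2}:j\le r\}$,
$$|Au|^\ell-F(u)\ge\kappa^{-\ell}\rho(u),$$
and the left side vanishes at $e_1,\dots,e_r$.

Put $\gamma=\eta\kappa^{-\ell}/\sqrt r$ and $s=\lceil\ell\log_2d\rceil$. Apply Lemma 8.1 to $s+1$ disjoint batches, with
$$f_0=-\gamma F,\qquad f_{t+1}=-2\Pi\xi_t .$$
Each $f_t$ is independent of its batch and has norm at most $\eta$. The batches use at most $rd(\log d)^{8\ell+5}$ samples in total. Summing the resulting forms with weights $2^{-t}$ gives
$$q=\beta|Au|^\ell+\gamma\big(|Au|^\ell-F\big)+\sum_{t=0}^s2^{-t}(\xi_t-\Pi\xi_t)+2^{-s}\Pi\xi_s,$$
where $\beta=m_\ell\sum_{t\le s}2^{-t}-\gamma>0$.

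Because $T$ fits the data, $\langle\Delta,q\rangle=0$. The first term of $q$ contributes $\beta(\operatorname{tr}T-\operatorname{tr}T^*)\ge0$. The second and third vanish at $e_1,\dots,e_r$, so their pointwise lower bounds apply. We bound the last using (14). Altogether,
$$0\ge\big(\gamma\kappa^{-\ell}-4\epsilon-Cd^{-\ell/2}\big)\mathcal R .$$
The coefficient is positive for large $d$. Hence $\mathcal R=0$, and (14) gives $T=T^*$. ∎
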